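# DESIGN-ADAPTIVE INFERENCE FOR MARKOV TIME SERIES: A SHARP BERRY–ESSEEN THEOREM WITH ARBITRARY RETURN TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the normal approximation of self-normalized local averages of a Markov time series. Moment and minorization conditions are imposed on the estimation domain only, and the law of the return times to this domain is arbitrary. With $q>2$ moments and an effective local sample size $n$, the Kolmogorov error is at most $Cn^{-1/2+1/q}$, with one constant for ergodic, null recurrent and transient dynamics. The exponent is optimal. We also show that the kernel estimator with Guerre's design-adaptive bandwidth has an asymptotically normal stochastic term, uniformly in the dynamics. This gives confidence intervals at the optimal random rate, and the exact minimax constant for one-sided errors.

**Résumé :** On établit une inégalité de Berry–Esseen d'ordre $n^{-1/2+1/q}$ pour les moyennes locales autonormalisées d'une chaîne de Markov, sans hypothèse sur la loi des temps de retour. Cet ordre est optimal. La méthode fournit aussi des intervalles de confiance uniformément valides pour l'estimateur à fenêtre aléatoire de Guerre, et une constante minimax exacte.

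*AMS subject classifications.* Primary 62M05, 60F05; Secondary 62G08, 62G15, 60K05.

*Key words and phrases.* Berry–Esseen bound, Null recurrence, Self-normalization, Design-adaptation, Random rate.

## 1. Introduction

The precision of a local smoother depends on how often the time series returns to the estimation point, and this frequency is rarely known. Guerre (2004) proposed to treat it as a nuisance parameter. He balanced an empirical bias against an empirical variance, and obtained a random minimax rate over a class of recurrent Markov processes. Delattre and Gaïffas (2011) added adaptation to smoothness under martingale errors. These results give the order of the estimation error. A test or a confidence interval needs its distribution. The obstacle is that the errors drive the design, so that the number of terms in a local average depends on the terms themselves.

The available distribution theory specifies how the process returns. Karlsen and Tjøstheim (2001) assume $\beta$-null recurrence, that is, regularly varying tails for the return times. Regular variation also underlies the limit laws of Chen (2000) and Höpfner and Löcherbach (2003), and the bootstrap of Fernández (2024). Wang and Phillips (2009) use convergence to a local time. Duffy (2017) proves that the kernel $t$-statistic is normal uniformly in the root of a linear autoregression. His innovations may be serially correlated, but his bandwidth is deterministic and tuned to the least recurrent case. Uniform normality can also be enforced by sampling until a preassigned amount of information is reached, as in Lai and Siegmund (1983). With a given sample, the attainable amount is not known in advance.

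Rates of normal approximation have required more. The Berry–Esseen bounds of Bolthausen (1982a) and Guo and Peterson (2019) need more than two moments of the return time, while a null recurrent chain does not have one. The martingale bound of Fan and Shao (2018) needs a conditional variance close to a constant, which also fails. Banerjee and Alquier (2026) give self-normalized deviation inequalities for regenerative processes, which is a different question. We know of no earlier Berry–Esseen bound covering general null recurrent chains, even under regular variation.

This paper shows that no condition on the return times is needed. First, Theorem 1 is a finite sample Berry–Esseen bound under Guerre's minorization condition. Its constant does not depend on the dynamics outside the estimation domain. Second, its rate $n^{-1/2+1/q}$ is the exact worst-case rate, by Proposition 2. Unknown recurrence thus has a cost: no finite number of moments restores the classical $n^{-1/2}$. Third, normality survives the design-adaptive choice of the bandwidth (Theorem 3). This yields confidence intervals at Guerre's rate. It also settles, for one-sided errors, his question of how much his estimator can be improved by a constant factor (Theorem 4). A central limit theorem for all Harris recurrent chains is a by-product (Theorem 2).

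Section 2 describes the statistics and the idea of the proof. Section 3 contains the assumptions and results, and Section 4 the examples. The theorems are proved in Appendix A and the propositions in Appendix B.

## 2. Inference under unknown recurrence: an overview

We observe $X_0,(X_1,Y_1),\dots,(X_T,Y_T)$, with $X_t$ in a separable Banach space $\mathcal X$ and $Y_t$ real. Throughout, the law of $(X_t,Y_t)$ given the past depends only on $X_{t-1}$, and not on $t$. The law of $X_0$ is arbitrary. Where these moments exist, write
$$Y_t=m(X_{t-1})+e_t,\qquad \mathbb E[e_t\mid X_{t-1}=y]=0,\qquad \mathbb E[e_t^2\mid X_{t-1}=y]=\sigma^2(y).$$
The error $e_t$ may depend on $X_t$ in any way. In an autoregression, $Y_t$ is a coordinate of $X_t$. For a weight function $w$, define
$$M_T=\sum_{t=1}^Tw(X_{t-1})e_t,\qquad V_T=\sum_{t=1}^T(w^2\sigma^2)(X_{t-1}),\qquad Q_T=\sum_{t=1}^Tw^2(X_{t-1})e_t^2. \tag{2.1}$$
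When $|w(y)|\sigma(y)\le1$ for all $y$, set
$$\Delta_T=\mathbb E\big[(1+V_T)^{-1/2}\big].$$
We regard $n=\Delta_T^{-2}$ as the effective sample size. If the errors were independent given the whole design, with three moments, the classical Berry–Esseen theorem would show that $M_T/\sqrt{V_T}$ is normal up to an error $C\Delta_T$.

The following heuristic explains what feedback changes. Cut the path into regeneration cycles, and let $n(t)$ be the expected number of cycles started within time $t$. A cycle of length $\tau$ lowers the expected number of later cycles by $n(t)-n(t-\tau)$. This loss is nonnegative, and the renewal equation says that its mean is one, whatever the law of $\tau$. A cycle with loss $\ell$ therefore has probability at most $1/\ell$, and under $q$ moments such cycles can carry errors of size $\ell^{1/q}$. The worst case is $\ell\asymp n$, which shifts the normalized sum by $n^{1/q}/\sqrt n$.

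To estimate $m$ at a point $x$, take a kernel $K$ and put
$$w_h(y)=K\Big(\frac{\|y-x\|}{h}\Big),\qquad N_T(h)=\sum_{t=1}^Tw_h^2(X_{t-1}).$$
Let $M_T(h),V_T(h),Q_T(h)$ be the sums (2.1) for $w=w_h$. Given a Lipschitz constant $L$, a bound $\sigma$ on $\sigma(\cdot)$ and a number $c>0$, the design-adaptive bandwidth and rate are
$$\hat h_T=\min\{h>0:\ L^2h^2N_T(h)\ge c^2\sigma^2\},\qquad R_T=\frac1{L\hat h_T}. \tag{2.2}$$
For $c=1$ this is Guerre's bandwidth if $K$ is uniform, and his pilot bandwidth if $K$ is continuous. With $\hat w_t=w_{\hat h_T}(X_{t-1})$, define
$$\hat m_T=\frac{\sum_t\hat w_tY_t}{\sum_t\hat w_t},\qquad \hat V_T=\sum_t\hat w_t^2(Y_t-\hat m_T)^2.$$
The stochastic term of $\hat m_T$ is $M_T(\hat h_T)/\sum_t\hat w_t$. Under null recurrence $\hat h_T$ need not be equivalent to any deterministic sequence, so a central limit theorem for fixed weights is not enough. We also need that sums of errors are asymptotically independent of the number of cycles, once normalized.

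## 3. Assumptions and main results

### 3.1. Assumptions

Fix an integer $d\ge1$ and numbers $\delta\in(0,1]$, $q>2$, $\kappa\ge1$. Let $\mathcal D$ be a Borel subset of $\mathcal X$.

**DEFINITION 1.** *The class $\mathcal P_{\mathcal D}=\mathcal P_{\mathcal D}(d,\delta,q,\kappa)$ consists of the distributions of Section 2 such that:*

*i. $\sigma(y)\in(0,\infty)$ and $\mathbb E[|e_t|^q\mid X_{t-1}=y]\le\kappa\sigma^q(y)$ for all $y\in\mathcal D$;*

*ii. for some probability $\nu$ with $\nu(\mathcal D)=1$, $\mathbb P(X_d\in\cdot\mid X_0=y)\ge\delta\nu(\cdot)$ for all $y\in\mathcal D$.*

Condition (ii) is Guerre's minorization condition. The class contains ergodic, null recurrent and transient processes. The first proposition identifies the effective sample size when the process starts from $\nu$.

**PROPOSITION 1.** *Let $\mathbb P\in\mathcal P_{\mathcal D}$ and $X_0\sim\nu$. Let $w$ vanish outside $\mathcal D$, with $|w(y)|\sigma(y)\le1$ on $\mathcal D$. Then*
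$$(1+\mathbb EV_T)^{-1/2}\le\Delta_T\le C(d,\delta)\,(1+\mathbb EV_T)^{-1/2}.$$

The remaining conditions concern only the data-driven bandwidth.

**DEFINITION 2.** *Let $\mathcal D$ be an open set containing $x$, and fix $L>0$ and $0<\underline\sigma\le\sigma$. A sequence $\mathbb P_T\in\mathcal P_{\mathcal D}$ is admissible if $R_T\to\infty$ in $\mathbb P_T$-probability and, under each $\mathbb P_T$,*
$$|m(y)-m(x)|\le L\|y-x\|,\qquad \underline\sigma\le\sigma(y)\le\sigma\qquad(y\in\mathcal D).$$

The divergence of $R_T$ just means that every neighborhood of $x$ receives a diverging number of visits, however slowly. The dynamics may change with $T$, so a limit along all admissible sequences is a uniform statement.

**ASSUMPTION K.** *The kernel $K$ is nonincreasing on $[0,\infty)$, equals $1$ at $0$ and vanishes on $(1,\infty)$. Either $K$ is continuous, or $K=\mathbb I_{[0,1]}$ and $\mathbb P_T(\|X_t-x\|=h)=0$ for all $T$, $t$ and $h>0$.*

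### 3.2. Main results

Let $\Phi$ be the standard normal distribution function.

**THEOREM 1.** *There is a constant $C=C(d,\delta,q,\kappa)$ with the following property. For every $\mathcal D$, every $\mathbb P\in\mathcal P_{\mathcal D}$, every $T\ge1$ and every measurable $w$ vanishing outside $\mathcal D$ with $|w(y)|\sigma(y)\le1$ on $\mathcal D$,*
$$\sup_{z\in\mathbb R}\Big|\mathbb P\big(M_T\le z\sqrt{V_T}\big)-\Phi(z)\Big|\le C\,\Delta_T^{\,1-2/q}.$$
*If $q\ge4$, the same bound holds with $\sqrt{Q_T}$ in place of $\sqrt{V_T}$.*

Proposition 2 in Section 4 shows that the bound is attained, up to the constant, for every $q>2$. Under eight moments, as assumed by Guerre, the worst-case error is thus of exact order $n^{-3/8}$. The constant does not depend on $w$, so the theorem applies to $w_h/\sigma$ for every deterministic bandwidth whose window lies in $\mathcal D$.

For a single process, a finite variance is enough for convergence.

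**THEOREM 2.** *Let $\{X_t\}$ be Harris recurrent with invariant measure $\pi$. Suppose that $\sigma(y)<\infty$ wherever $w(y)\ne0$, and that $0<\int w^2\sigma^2\,d\pi<\infty$. Then $M_T/\sqrt{V_T}$ converges in distribution to $\mathcal N(0,1)$, for every initial law.*

Under regular variation this is known. It rests on the independence of a Brownian motion and a subordinator which jointly form a Lévy process; see Kasahara (1984) and Höpfner and Löcherbach (2003). Theorem 2 does not require $V_T$ to have a limit law under any deterministic normalization.

**THEOREM 3.** *Under Assumption K, along every admissible sequence,*
$$\frac{M_T(\hat h_T)}{\sqrt{V_T(\hat h_T)}}\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\frac{\hat V_T}{V_T(\hat h_T)}\xrightarrow{\mathbb P}1.$$

**COROLLARY 1.** *Under the same conditions and for $z>0$, the interval*
$$\hat m_T\pm\frac{L\sum_t\hat w_t\|X_{t-1}-x\|+z\hat V_T^{1/2}}{\sum_t\hat w_t}$$
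*covers $m(x)$ with probability at least $2\Phi(z)-1-o(1)$. Its half-length is at most $(1+z/c+o_{\mathbb P}(1))/R_T$.*

For fixed designs, the triangular kernel is optimal over Lipschitz classes; see Sacks and Ylvisaker (1978), Donoho (1994) and Armstrong and Kolesár (2018). The last theorem shows that the fixed-design constant is attained under all admissible dynamics.

**THEOREM 4.** *Let $K(u)=(1-u)_+$ and $c>0$.*

*i. Along every admissible sequence,*
$$\limsup_{T\to\infty}\ \max_\pm\ \mathbb P_T\big(\pm R_T(\hat m_T-m(x))>1\big)\le1-\Phi(c).$$

*ii. Let $\mathcal X=\mathbb R$, $Y_t=X_t$ and $\mathcal D$ be bounded, with $\delta$ small enough and $\kappa$ large enough. For any estimators $\tilde m_T$ and any $\theta<1$, there is an admissible sequence with*
$$\liminf_{T\to\infty}\ \max_\pm\ \mathbb P_T\big(\pm R_T(\tilde m_T-m(x))>\theta\big)\ge1-\Phi(c).$$

Part (ii) is a global minimax bound, proved with ergodic Gaussian processes. The rate of Theorem 1 concerns deterministic weights, and we claim no rate in Theorem 3.

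## 4. Examples and the worst-case dynamics

Consider an autoregression of order $d$ with i.i.d. errors having $q$ moments and a positive continuous density. Let $\mathcal D$ be a cube in $\mathbb R^d$ on which the regression function is bounded. Definition 1 then holds with $\nu$ uniform, whatever the regression function outside $\mathcal D$.

For instance, take $X_t=\phi X_{t-1}+e_t$ with standard Gaussian errors, $X_0$ uniform on $\mathcal D=(-1,1)$, and $w=\mathbb I_{[-h,h]}$ with $h<1$. For $|\phi|\le1$, the density of $X_t$ on $\mathcal D$ is at least a constant times $t^{-1/2}$. By Proposition 1 and Theorem 1, the error of the normal approximation is $O((h\sqrt T)^{-\gamma})$ for every $\gamma<1/2$, uniformly in $\phi\in[-1,1]$. For the planar Gaussian random walk, which is not $\beta$-null recurrent for any $\beta>0$, the same argument gives $O((h^2\log T)^{-\gamma})$. Theorem 3 covers these processes, and also Guerre's Box–Cox transforms of the random walk with exponent at most one, whose invariant density may vanish at the estimation point.

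Some restriction on the weights is necessary. For the random walk and $w(y)=y$, the ratio $M_T/\sqrt{V_T}$ has the nonnormal limit of Dickey and Fuller (1979).

The worst case for Theorem 1 is a process in which one rare large error starts a long absence from $\mathcal D$.

**PROPOSITION 2.** *Let $q>2$, $\mathcal X=\mathbb R$, $Y_t=X_t$, $\mathcal D=(-1,1)$ and $w=\mathbb I_{\mathcal D}$. For some $\kappa$, there is a sequence of uniformly ergodic processes in $\mathcal P_{\mathcal D}(1,1/4,q,\kappa)$, with $m=0$ and $\sigma(\cdot)=1$ on $\mathcal D$, and a sequence of sample sizes, along which*
$$\Delta_T\to0\qquad\text{and}\qquad\Big|\mathbb P(M_T\le0)-\frac12\Big|\ge\frac16\Delta_T^{\,1-2/q}.$$

The event $\{M_T\le0\}$ does not involve the normalization. Hence no other choice of standard error can improve the rate.

## APPENDIX A: PROOFS OF THE THEOREMS

### A.1. Notation and conventions

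Put $\alpha=1/2-1/q$. The variable $Z$ is standard normal and independent of everything else. Constants $C$ may change from line to line and depend only on the fixed parameters of the statement being proved.

*Renewal models.* A renewal model consists of a fixed block $B_0$, i.i.d. blocks $B_1,B_2,\dots$ in a measurable space, and durations $\tau_i=\tau(B_i)\in\{1,2,\dots,\infty\}$. Put $s_0=0$, $s_k=\tau_1+\dots+\tau_k$, and
$$J(t)=\max\{k\ge0:s_k\le t\},\qquad n(t)=\mathbb E[J(t)+1].$$
For $t<0$, set $J(t)=-1$ and $n(t)=0$. A tilde denotes an independent copy of the model. Functions of two consecutive blocks form a 1-dependent sequence. Inequalities for independent sums are applied to such sequences by separating odd and even terms.

*Splitting.* We use the construction of Athreya and Ney (1978) and Nummelin (1984) in the following form. Write $\mathbb P_y$ for the law given $X_0=y$. Suppose that an event $G$, depending on the first $l$ transitions, satisfies
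$$\mathbb P_y(G,\ X_l\in\cdot)\ge\delta'\nu'(\cdot)\qquad(y\in\mathcal D) \tag{A.1}$$
for a probability $\nu'$. Let $\chi:\mathcal X\to[0,1]$ vanish outside $\mathcal D$.

Time $0$ is *free*. At a free time $t$, start a *trial* with probability $\chi(X_t)$. The next free time is $t+l$ if a trial starts, and $t+1$ otherwise. At its end, a trial started from $y$ is declared a success with probability
$$\mathbb I_G\,\frac{d(\delta'\nu')}{d\mathbb P_y(G,X_l\in\cdot)}(X_{t+l}),$$
where $G$ refers to the transitions of the trial. Adding these coin tosses to the filtration $(\mathcal F_t)$ does not change the transition law. Given the past at its start, a trial succeeds with probability $\delta'$, and its endpoint then has law $\nu'$.

Call the path during a successful trial a *bridge*, and the pieces of path separated by the bridges *stretches*. The path thus consists of stretch $0$, bridge $1$, stretch $1$, and so on. Stretches $1,2,\dots$ are i.i.d. and independent of stretch $0$. Given the stretches, the bridges are independent, with laws determined by their two endpoints. If a stretch is infinite, follow it by an empty bridge and continue with fictitious independent stretches.

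Let $B_i$ be stretch $i$ together with an independent uniform variable. Bridge $i$ can then be realized as a function of $(B_{i-1},B_i)$. Let $\tau(B_i)$ be $l$ plus the length of stretch $i$. Given $B_0$, this is a renewal model.

Let $\rho\le\infty$ be the end of the first successful trial. *Cycle* $i$ is stretch $i$ followed by bridge $i+1$. For $i\ge1$ it is distributed as the path up to $\rho$ started from $\nu'$. If $\mathbb E_{\nu'}V_\rho<\infty$, the increments of $M$ over these cycles are centered and uncorrelated, with variance $\mathbb E_{\nu'}V_\rho$, by optional stopping.

### A.2. Intermediate results

The first lemma collects elementary facts. Bounds like (i) are central in Chen (1999).

**LEMMA A.1.** *In any renewal model, let $t\ge0$, $J=J(t)$ and $n=n(t)$.*

*i. $\mathbb P(J+1\le u)\le u/n$ for $u>0$, and $n^{-\theta}\le\mathbb E(J+1)^{-\theta}\le n^{-\theta}/(1-\theta)$ for $0<\theta<1$.*

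*ii. $\mathbb P(n(t-\tau_1)<n/2)\le2/n$.*

*iii. For $r\ge0$, $J(t-\tilde s_r)$ has the law of $\max(J-r,-1)$. If $\psi\ge0$ is a function of $B_0,\dots,B_k$, then*
$$\mathbb E[\psi\,\mathbb I(\tilde J(t-s_k)=r)]=\mathbb E[\psi\,\mathbb I(J(t-\tilde s_r)=k)].$$

*Proof.* (i) For an integer $k\ge1$, $\mathbb P(s_{jk}\le t)\le\mathbb P(s_k\le t)^j$. Hence $n=\sum_{i\ge0}\mathbb P(s_i\le t)\le k/\mathbb P(s_k>t)$, which gives the tail bound. The moment bounds follow by Jensen's inequality and by integration.

(ii) The variable $n-n(t-\tau_1)$ is nonnegative and has mean one, by the renewal equation.

(iii) For the first claim, place the $r$ independent durations in front of the others. In the second, both sides equal $\mathbb E[\psi\,\mathbb I(s_k+\tilde s_r\le t<s_k+\tilde s_r+\tau)]$ for an independent duration $\tau$. □

The next lemma is the main step. Let $\mathcal B_\lambda$ be the set of boundaries $f:\{0,1,\dots\}\to\mathbb R$ with $|f(k+1)-f(k)|\le\lambda/\sqrt{k+1}$. It is stable under adding constants and under the shifts $f\mapsto f(\cdot+r)$.

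**LEMMA A.2.** *In a renewal model, let $S_k=\sum_{i=1}^k\zeta(B_{i-1},B_i)$. Assume that $\mathbb E\zeta(B_1,B_2)=0$, that $\operatorname{Var}(S_k)/k\to1$, and that $|\zeta(b,b')|\le\Xi(b')$ with $\mathbb E\Xi^q(B_1)\le\kappa'$. Let $t\ge0$, $J=J(t)$ and $n=n(t)$. Then, with $C=C(q,\kappa')$:*

*i. $|\mathbb P(S_J\le f(J))-\mathbb P(\sqrt JZ\le f(J))|\le C\lambda^qn^{-\alpha}$ for $\lambda\ge1$ and $f\in\mathcal B_\lambda$;*

*ii. $|\mathbb P(S_J\le z\sqrt J+u)-\Phi(z)|\le C(n^{1/q}+|u|)/\sqrt n$ for all real $z,u$.*

*Proof.* We use Lindeberg replacement and bound the error in terms of itself, as in Bolthausen (1982b). The new point is that the feedback terms are expectations for the same model at other horizons.

*Step 1. Reduction.* The function $\bar\zeta(b)=\mathbb E\zeta(b,B_1)$ is bounded. Replace $\zeta(b,b')$ by $\zeta(b,b')-\bar\zeta(b)+\bar\zeta(b')$. This changes $S_k$ and $\Xi$ by at most $C$. A bounded shift of the boundary changes the Gaussian probability by at most $C\mathbb E(J+1)^{-1/2}\le Cn^{-1/2}$. We may therefore assume that, for all $b$,
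$$\mathbb E\zeta(b,B_1)=0,\qquad\varsigma(b):=\mathbb E\zeta^2(b,B_1)\le C,\qquad\mathbb E\varsigma(B_1)=1.$$
Write $\zeta_i=\zeta(B_{i-1},B_i)$, and let $D(t,f)$ be the left side of (i). Fix $T$ and $\lambda$, and set
$$A=\sup\{n(t)^\alpha D(t,f):\ 0\le t\le T,\ f\in\mathcal B_\lambda\}.$$
This is finite because $n(t)\le T+1$. Now fix $t\le T$ and put $a=n^{1/q}$ and $\ell_r=a+r$. Until Step 5, assume $\lambda\le a^\alpha$.

*Step 2. Mass near the boundary.* For $f\in\mathcal B_\lambda$ and $t'\le T$, define
$$\omega_{k,r}=\exp\Big(-\frac{|S_k-f(k+r+1)|}{\sqrt{\ell_r}}\Big),\qquad\gamma_f(j)=\exp\Big(-\frac{|f(j+1)|}{2\sqrt{a+j}}\Big),$$
$$W_r(t',f)=\sum_{k\ge0}\mathbb E\big[\omega_{k,r}\,\mathbb I(J(t'-\tilde s_r)=k)\big].$$
Since $|y|/\sqrt{\ell+k}\le|\sqrt kZ-y|/\sqrt\ell+|Z|$,
$$\mathbb E\,e^{-|\sqrt kZ-y|/\sqrt\ell}\le C\sqrt{\frac\ell{\ell+k}}\ e^{-|y|/(2\sqrt{\ell+k})}.$$
The function $e^{-|\cdot|/\sqrt\ell}$ has total variation $2$. So, given $t'-\tilde s_r=u\ge0$, replacing $S_{J(u)}$ by $\sqrt{J(u)}Z$ in $W_r$ costs at most $2An(u)^{-\alpha}\le2A\,\mathbb E(J(u)+1)^{-\alpha}$. With $J'=J(t')$, Lemma A.1-(iii) now gives
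$$W_r(t',f)\le C\,\mathbb E\Big[\mathbb I(J'\ge r)\Big\{\sqrt{\frac{\ell_r}{a+J'}}\,\gamma_f(J')+A(J'-r+1)^{-\alpha}\Big\}\Big].$$
Let $p_0=a^{-\alpha}$ and $p_r=r^{-1/2}\ell_r^{1/q-1}$ for $r\ge1$. Then $\sum_rp_r\le Ca^{-\alpha}$, $\ell_r^{1/q-3/2}\le p_r$, and $p_r\le a^{-\alpha}/r$ for $r\ge1$. Splitting the second and third sums below at $j/2$, we get
$$\sum_{r\le j}p_r\sqrt{\ell_r}\le C(a+j)^{1/q},\qquad\sum_{r\le j}\frac{p_r}{(j-r+1)^\alpha}\le\frac{Ca^{-\alpha}}{(j+1)^\alpha},\qquad\sum_{r\le j}\frac{\ell_r^{-1/2}}{(j-r+1)^\alpha}\le C(j+1)^{1/2-\alpha}.$$
By Lemma A.1-(i) and Jensen's inequality, it follows that
$$\sum_rp_rW_r(t',f)\le C\,\mathbb E[(J'+1)^{-\alpha}\gamma_f(J')]+Ca^{-\alpha}A\,n(t')^{-\alpha}\qquad(0\le t'\le T), \tag{A.2}$$
$$\sum_r\ell_r^{-1/2}W_r(t',f)\le C\big(n(t')^{1/2}+A\,n(t')^{1/2-\alpha}\big)\qquad(t'\le T). \tag{A.3}$$

*Step 3. Replacement.* Let $F(y,\ell)=\Phi(-y/\sqrt\ell)$, so that $\partial_\ell F=\frac12\partial_y^2F$. For $\ell\ge1$, $1\le j\le4$, $|u|\le2\sqrt\ell$ and $\ell/2\le\ell'\le C\ell$,
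$$|\partial_y^jF(y+u,\ell')|\le C\ell^{-j/2}e^{-|y|/\sqrt\ell}. \tag{A.4}$$
For $0\le i\le J$, put $H_i=F(S_i-f(J),\ a+J-i+\varsigma(B_i))$. For $k,r\ge0$, with $y=S_k-f(k+r+1)$, define
$$\Gamma_k(u,r)=F\big(y+u,\ \ell_r+\varsigma(B_{k+1})\big)-F\big(y,\ \ell_r+1+\varsigma(B_k)\big),$$
and set $\Gamma_k(u,-1)=0$. Then $H_{k+1}-H_k=\Gamma_k(\zeta_{k+1},J-k-1)$ for $k<J$. The variable $\max(J-k-1,-1)$ is the renewal count of $B_{k+2},B_{k+3},\dots$ at time $t-s_{k+1}$. Therefore
$$\mathbb E(H_J-H_0)=\sum_k\mathbb E\,\Gamma_k\big(\zeta_{k+1},\tilde J(t-s_{k+1})\big).$$
All such sums have finitely many nonzero terms, since $\tau\ge1$. Let $\Gamma_k^0(r)$ be $\Gamma_k(\zeta_{k+1},r)$ with $\zeta_{k+1}$ clipped to $[-\ell_r^{1/q},\ell_r^{1/q}]$, and let $\Gamma_k^0(-1)=0$. Put $\Gamma_k^1(r)=\Gamma_k(\zeta_{k+1},r)-\Gamma^0_k(r)$. Then $\mathbb E(H_J-H_0)=I_1-I_2+I_3$, where
$$I_1=\sum_k\mathbb E\,\Gamma^0_k(\tilde J(t-s_k)),\qquad I_3=\sum_k\mathbb E\,\Gamma^1_k(\tilde J(t-s_{k+1})),$$
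$$I_2=\sum_k\mathbb E\big[\Gamma^0_k(\tilde J(t-s_k))-\Gamma^0_k(\tilde J(t-s_{k+1}))\big].$$

*Step 4. The three terms.* In $I_1$ the count does not depend on $B_{k+1}$. Write $u$ for the clipped increment. Taylor's formula at $(y,\ell_r)$ and (A.4) give
$$\Gamma_k^0(r)=u\,\partial_yF+\tfrac12\big(u^2-\varsigma(B_k)+\varsigma(B_{k+1})-1\big)\partial_y^2F+O\big((1+|u|^3)\ell_r^{-3/2}\omega_{k,r}\big).$$
Conditionally on $B_0,\dots,B_k$, we have $\mathbb E\varsigma(B_{k+1})=1$ and
$$|\mathbb Eu|\le C\ell_r^{1/q-1},\qquad|\mathbb Eu^2-\varsigma(B_k)|\le C\ell_r^{2/q-1},\qquad\mathbb E|u|^3\le C\ell_r^{1/q}.$$
The conditional mean of $\Gamma_k^0(r)$ is thus at most $C\ell_r^{1/q-3/2}\omega_{k,r}$ in absolute value. By Lemma A.1-(iii), $|I_1|\le C\sum_rp_rW_r(t,f)$.

For $I_2$, telescope in $r$. For $r\ge0$,
$$\{\tilde J(t-s_{k+1})<r\le\tilde J(t-s_k)\}=\{s_k+\tilde s_r\le t<s_{k+1}+\tilde s_r\}=\{J(t-\tilde s_r)=k\}.$$
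Hence
$$I_2=\sum_{k,r\ge0}\mathbb E\big[(\Gamma^0_k(r)-\Gamma^0_k(r-1))\,\mathbb I(J(t-\tilde s_r)=k)\big].$$
For $r=0$, (A.4) gives $|\Gamma_k^0(0)|\le Cp_0\omega_{k,0}$. For $r\ge1$, interpolate $f$ linearly and differentiate $\Gamma_k^0$ on $[r-1,r]$. The boundary moves by at most $\lambda\le\sqrt{\ell_r}$, so (A.4) applies. The clipping level and the variance each contribute at most $C\ell_r^{1/q-3/2}\omega_{k,r}$ to the derivative. The boundary contributes at most $C\lambda r^{-1/2}\ell_r^{1/q-1}\omega_{k,r}$. Thus $|I_2|\le C\lambda\sum_rp_rW_r(t,f)$.

For $I_3$, with $\Xi=\Xi(B_{k+1})$,
$$|\Gamma_k^1(r)|\le C\,\mathbb I(\Xi>\ell_r^{1/q})\,\ell_r^{-1/2}\int_{-\Xi}^{\Xi}e^{-|y+u|/\sqrt{\ell_r}}\,du.$$
The pair $(\Xi,\tau_{k+1})$ is independent of $B_0,\dots,B_k$. Replace it by one independent copy $(\Xi,\tau)$, common to all $k$, and apply Lemma A.1-(iii) at the horizon $t-\tau$. This gives
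$$|I_3|\le C\,\mathbb E\int_{-\Xi}^{\Xi}\sum_r\mathbb I(\Xi>\ell_r^{1/q})\,\ell_r^{-1/2}\,W_r(t-\tau,f-u)\,du.$$
On $\{n(t-\tau)\ge n/2\}$, use $\mathbb I(\Xi>\ell_r^{1/q})\ell_r^{-1/2}\le\Xi^{q-1}p_r$ and (A.2). This part is at most $Cn^{-\alpha}(1+a^{-\alpha}A)$. By Lemma A.1-(ii) and Hölder's inequality, the integral of $\Xi$ over the complementary event is at most $Cn^{1/q-1}$. By (A.3), that part is at most $Cn^{-\alpha}(1+n^{-\alpha}A)$. Since $a\le n$, we have shown that
$$|\mathbb E(H_J-H_0)|\le Cn^{-\alpha}(1+\lambda a^{-\alpha}A)+C\lambda\,\mathbb E[(J+1)^{-\alpha}\gamma_f(J)].$$

*Step 5. Conclusion.* Apply this bound to the boundary $f+a$. Since $1-\Phi(a/\sqrt{a+C})\le Ca^{-q}=C/n$, the corresponding variables satisfy
$$\mathbb P(S_J\le f(J))\le\mathbb EH_J+C/n,\qquad\mathbb EH_0\le\mathbb P(\sqrt JZ\le f(J)+2a)+C/n.$$
Removing the shift $2a$ costs at most $Ca/\sqrt n=Cn^{-\alpha}$. The boundary $f-a$ gives the reverse inequalities. So, for some $C_1\ge1$ and whenever $\lambda\le a^\alpha$,
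$$D(t,f)\le C_1n^{-\alpha}(1+\lambda a^{-\alpha}A)+C_1\lambda\max_\pm\mathbb E[(J+1)^{-\alpha}\gamma_{f\pm a}(J)]. \tag{A.5}$$
If $a^\alpha\ge2C_1\lambda$, this yields $n^\alpha D(t,f)\le C\lambda+A/2$. Otherwise $n^\alpha D(t,f)\le n^\alpha\le(2C_1\lambda)^q$. Taking the supremum gives $A\le C\lambda^q$, which is (i).

For (ii), put $\bar u=a+|u|$. We may assume that $n$ exceeds a large constant and that $\bar u\le\sqrt n$. By monotonicity in $z$, we may also assume $|z|\le\sqrt{2\log n}$. Take $f(k)=z\sqrt k+u$ and $\lambda=1+|z|$. Then $\lambda^{q+1}\le a^\alpha$, so the first term of (A.5) is at most $Cn^{-\alpha}$.

For $j\ge\bar u^2$ we have $|f(j+1)\pm a|/\sqrt{a+j}\ge|z|/\sqrt2-1$, and hence $\lambda\gamma_{f\pm a}(j)\le C$. For the other values of $j$, Lemma A.1-(i) gives
$$\lambda\,\mathbb E[(J+1)^{-\alpha};J<\bar u^2]\le C\lambda n^{-\alpha}(\bar u^2/n)^{1-\alpha}\le C\bar u/\sqrt n.$$
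Thus $D(t,f)\le C\bar u/\sqrt n$. Finally, $|\mathbb P(\sqrt JZ\le f(J))-\Phi(z)|\le C(1+|u|)/\sqrt n$. □

By Lemma A.1-(i), $J/n$ is tight when $n\to\infty$, and its limit laws put no mass at $0$.

**LEMMA A.3.** *Consider a sequence of renewal models and horizons with $n\to\infty$ and $J/n\xrightarrow{d}\Lambda$. In each model, let $\zeta_i=\zeta(B_i,B_{i+1})$, $i\ge1$, be centered and uncorrelated. Assume $n\mathbb E\zeta_1^2=1$ and $n\mathbb E[\zeta_1^2;|\zeta_1|>\epsilon]\to0$ for each $\epsilon>0$. Then*
$$\Big(\sum_{i=1}^J\zeta_i,\ J/n\Big)\xrightarrow{d}(\sqrt\Lambda Z,\Lambda).$$

*Proof.* Let $\epsilon\to0$ so slowly that the Lindeberg expression still tends to $0$ and $j=\lceil n\epsilon^2\rceil\to\infty$. Clip $\zeta_i$ at $\pm\epsilon$ and recenter it, obtaining $\zeta_i'$. Then $n\mathbb E(\zeta_1-\zeta_1')^2\to0$. By Kolmogorov's inequality and tightness of $J/n$, we may replace $\zeta_i$ by $\zeta_i'$.

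Group the blocks $j$ at a time. This gives a renewal model with count $J^*=\lfloor J/j\rfloor$, and $\epsilon^2J^*-J/n\to0$ in probability. Attach to group $k$ the increment $\epsilon^{-1}\sum_{i=(k-1)j}^{kj-1}\zeta_i'$; the extra term $\zeta_0'$ is at most $2\epsilon$. Only the first term of this increment involves the previous group, and it is bounded by $2$. By Rosenthal's inequality, the largest partial sum in an increment has a bounded fourth moment. Hence the increments have an envelope as in Lemma A.2 with $q=4$, and their long-run variance tends to $1$. There are $O_{\mathbb P}(\epsilon^{-2})$ groups, so the incomplete one contributes $O_{\mathbb P}(\epsilon^{1/2})$ to $\sum\zeta_i'$.

Apply Lemma A.2-(i) with $f(k)=\epsilon^{-1}\varphi(\epsilon\sqrt k)$, where $\varphi$ is Lipschitz. Any limit $(S,\Lambda)$ of the pairs in the statement then has the property that $S-\varphi(\sqrt\Lambda)$ and $\sqrt\Lambda Z-\varphi(\sqrt\Lambda)$ have the same law. Taking $\varphi(y)=s-i(y-y_0)_+$ and letting $i\to\infty$ identifies $\mathbb P(S\le s,\sqrt\Lambda\le y_0)$. □

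The envelope in Lemma A.2 may depend on the current block only. Part (ii) of the next lemma makes this possible, by producing bridges with bounded errors.

**LEMMA A.4.** *i. In the splitting construction, for every integer $j\ge1$,*
$$\mathbb E\Big[\Big(\sum_{t\le s<\rho}\chi(X_s)\Big)^j\,\Big|\,\mathcal F_t\Big]\le j!\,(l+l/\delta')^j.$$

*ii. Let $\mathbb P\in\mathcal P_{\mathcal D}$ and $\varepsilon_t=\mathbb I_{\mathcal D}(X_{t-1})e_t/\sigma(X_{t-1})$. Then (A.1) holds for some $\nu'$ with $l=2d$, $\delta'=\delta^2/16$ and $G=\{\max_{t\le2d}|\varepsilon_t|\le(16d\kappa/\delta)^{1/q}\}$.*

*Proof.* (i) The current step or trial contributes at most $l$. The expected sum of $\chi$ over the later free times before $\rho$ is the expected number of later trials, which is at most $1/\delta'$. Each of these trials adds $l-1$ times which are not free. This proves the case $j=1$. For general $j$, expand the power over ordered times and condition successively.

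(ii) Let $G_d$ be the analogue of $G$ for $d$ transitions, so that $\mathbb P_y(G_d^c)\le\delta/16$. Let $g(y,\cdot)$ be a jointly measurable density of the part of $\mathbb P_y(G_d,X_d\in\cdot)$ which is absolutely continuous with respect to $\nu$. By Definition 1-(ii), $\nu\{g(y,\cdot)<\delta/2\}\le1/8$ for $y\in\mathcal D$. Since $\nu(\mathcal D)=1$, Fubini's theorem and Markov's inequality show that
$$\mathcal D'=\big\{y'':\ \nu\{g(\cdot,y'')<\delta/2\}\le1/4\big\}$$
satisfies $\nu(\mathcal D')\ge1/2$. For $y\in\mathcal D$ and $y''\in\mathcal D'$,
$$\int g(y,y')g(y',y'')\,\nu(dy')\ge\frac58\cdot\frac{\delta^2}4\ge\frac{\delta^2}8.$$
The Markov property at time $d$ gives (A.1) with $\nu'=\nu(\cdot\mid\mathcal D')$. □

### A.3. Proofs of the main results

**A.3.1. Proof of Theorem 1.** Let $\mathcal V$ stand for $V$, or for $Q$ when $q\ge4$. Use the splitting of Lemma A.4-(ii) with $\chi=w^2\sigma^2(\cdot)$. The increments of $M$, $V$ and $Q$ within a bridge are bounded by $C$. We set them to zero on the null set where $G$ fails.

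*Step 1. The blocks.* We have $\mathbb E[|w(X_{t-1})e_t|^q\mid\mathcal F_{t-1}]\le\kappa\chi(X_{t-1})$. Lemma A.4-(i) and the Rosenthal and Burkholder inequalities give, for every initial law,
$$\mathbb E\sup_t|M_{t\wedge\rho}|^q+\mathbb EV_\rho^{q/2}+\mathbb EQ_\rho^{q/2}\le C.$$
Let $\Xi_i=\Xi(B_i)$ be a large constant plus $\sup|M|+\sqrt V+\sqrt Q$, the three processes being restarted from zero and computed over stretch $i$. Then $\mathbb E\Xi_i^q\le C$ for all $i\ge0$.

For $i\ge1$, let $\zeta_i$ and $v_i$ be the increments of $M$ and $\mathcal V$ over bridge $i$ and stretch $i$. Then $|\zeta_i|\le\Xi_i$, and $\mathbb E[v_i^{\bar q}\mid B_0]\le C$ for $\bar q=\max(2,q/2)$. Put $\bar v=\mathbb E_{\nu'}V_\rho=\mathbb E_{\nu'}Q_\rho\le C$. The sums $S_k=\sum_{i=1}^k\zeta_i$ and $\sum_{i=1}^kv_i$ differ by at most $C$ from the corresponding sums over cycles. Hence $\mathbb E\zeta_2=0$, $\operatorname{Var}(S_k\mid B_0)/k\to\bar v$ and $\mathbb Ev_2=\bar v$.

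Condition on $B_0$, and let $t$ be $T$ minus the length of stretch $0$. Put $J=J(t)$ and $n=\max(n(t),1)$. We shall prove that
$$\sup_z\big|\mathbb P(M_T\le z\sqrt{\mathcal V_T}\mid B_0)-\Phi(z)\big|\le C\,\Xi_0\,n^{-\alpha}. \tag{A.6}$$
We may assume that $n$ exceeds a large constant and, by monotonicity, that $|z|\le z_n=\sqrt{2\log n}$. Since $n>2$, we have $\mathbb P(\tau_1<\infty)\ge1/2$. This probability is at most the expected number of trials in a cycle, which is at most $\bar v$. Thus $\bar v\ge1/2$, and Lemma A.2 applies to $S_k/\sqrt{\bar v}$.

*Step 2. The normalization.* Put $a=n^{1/q}$. Consider the event on which $J\le n^2$ and
$$\Big|\sum_{i=1}^kv_i-k\bar v\Big|\le\frac{a\sqrt k}{z_n}\qquad\text{for all }k\le n^2+1.$$
Apply the Doob and Rosenthal inequalities on dyadic ranges of $k$. Since $a^{\bar q}\ge\sqrt n$, the complement of this event has probability at most
$$n^{-1}+C(\log n)(z_n/a)^{\bar q}\le Cn^{-\alpha}.$$
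We always have $\sum_{i=1}^Jv_i\le\mathcal V_T\le\Xi_0^2+\sum_{i=1}^{J+1}v_i$ and $|M_T-S_J|\le\Xi_0+\Xi_{J+1}$. Let $U_k=S_k/\sqrt{\bar v}-z\sqrt k$. On the event above,
$$\Big|\frac{M_T-z\sqrt{\mathcal V_T}}{\sqrt{\bar v}}-U_J\Big|\le C_2(a\,\Xi_0+\Xi_{J+1}).$$
By Lemma A.2-(ii), $|\mathbb P(U_J\le0)-\Phi(z)|$ and $\mathbb P(|U_J|\le2C_2a\Xi_0)$ are at most $C\Xi_0n^{-\alpha}$. So (A.6) follows once we show that
$$\mathbb P\big(\Xi_{J+1}>a,\ |U_J|\le2C_2\Xi_{J+1}\big)\le Cn^{-\alpha}. \tag{A.7}$$

*Step 3. The incomplete block.* Condition on the first $\lfloor k/2\rfloor$ blocks, and apply Lemma A.2-(i) to the following ones, with unit durations and constant boundaries. For $y\ge a$, this gives
$$\sum_{k\ge0}\mathbb P(J\ge k,|U_k|\le y)\le C\sum_{k\ge0}\mathbb P(J\ge\lfloor k/2\rfloor)\Big(\frac y{\sqrt{k+1}}+\frac1{(k+1)^\alpha}\Big)\le C(y\sqrt n+n^{1-\alpha})\le Cy\sqrt n.$$
The variable $\Xi_{k+1}$ is independent of $(\mathbb I(J\ge k),U_k)$. Hence the left side of (A.7) is at most
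$$C\sqrt n\ \mathbb E[\Xi_1;\Xi_1>a]\le C\sqrt n\,a^{1-q}=Cn^{-\alpha}.$$

*Step 4. The initial block.* Wald's identity gives $\mathbb E[1+V_T\mid B_0]\le C\Xi_0^2n$. Put $\Delta=\mathbb E[(1+V_T)^{-1/2}\mid B_0]$. By Jensen's inequality, $n^{-1/2}\le C\Xi_0\Delta$. Integrate (A.6) and apply Hölder's inequality with exponents $q/2$ and $1/(2\alpha)$. The Kolmogorov error is then at most
$$C\,\mathbb E\big[\Xi_0^{1+2\alpha}\Delta^{2\alpha}\big]\le C\big(\mathbb E\Xi_0^{q-1}\big)^{2/q}(\mathbb E\Delta)^{2\alpha}\le C\Delta_T^{1-2/q}.\qquad\square$$

**A.3.2. Proof of Theorem 2.** An irreducible chain has a set $\mathcal D$ with $\pi(\mathcal D)>0$ which satisfies Definition 1-(ii) for some $d,\delta,\nu$ (Meyn and Tweedie, 1993, Theorem 5.2.2). Split with $l=d$, $\nu'=\nu$, $G$ the sure event and $\chi=\mathbb I_{\mathcal D}$. By Harris recurrence, all stretches are finite. The mean occupation measure of a cycle is invariant, hence a multiple of $\pi$. So the cycle increments of $M$ have a variance $\bar v\in(0,\infty)$.

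Condition on $\rho$, and let $J=J(T-\rho)$ and $n=n(T-\rho)$, which diverges. The strong law gives $V_T/J\to\bar v$. By Doob's inequality, the largest partial sum within a cycle is square integrable, so the incomplete cycle contributes $o_{\mathbb P}(\sqrt n)$. Along any subsequence on which $J/n$ converges in distribution, apply Lemma A.3 to the cycle increments divided by $\sqrt{n\bar v}$. Since $\Lambda>0$, the limit of $M_T/\sqrt{V_T}$ is $Z$. □

**A.3.3. Proof of Theorem 3 and Corollary 1.** Since $\hat h_T\to0$ in probability, we may replace $w_h$ by $w_h\mathbb I_{\mathcal D}$. Split with $l=d$, $\nu'=\nu$, $G$ the sure event and $\chi=\mathbb I_{\mathcal D}$. Write $\sum^\circ$ for a sum over the transitions of cycle $1$, and put
$$\mu(h)=\mathbb E\sum\nolimits^\circ w_h^2(X_{t-1}),\qquad\bar v(h)=\mathbb E\sum\nolimits^\circ(w_h^2\sigma^2)(X_{t-1}).$$

*Step 1. A moment bound.* Let $g:\mathcal X\to[0,1]$ vanish outside $\mathcal D$, and let $2\le r<q$. Then
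$$\mathbb E\Big(\sum\nolimits^\circ g(X_{t-1})(1+|e_t|)\Big)^r\le C\,\mathbb E\sum\nolimits^\circ g^2(X_{t-1}). \tag{A.8}$$
To see this, let $\Upsilon_t$ be the number of visits to $\mathcal D$ from time $t-1$ to the end of the cycle. These numbers are distinct positive integers as $t-1$ ranges over the visits. By Hölder's inequality, the power in (A.8) is at most $C\sum^\circ g^r(X_{t-1})(1+|e_t|)^r\Upsilon_t^r$. At each visit, $\mathbb E[(1+|e_t|)^r\Upsilon_t^r\mid\mathcal F_{t-1}]\le C$, by Hölder's inequality and Lemma A.4-(i). This proves (A.8). From now on, fix $r\in(2,\min(q,4))$.

*Step 2. Conditioning.* The variable $\Theta=\sum_{t\le\rho}\mathbb I_{\mathcal D}(X_{t-1})(1+e_t^2)$ has a bounded mean. Since $N_T(h)\to\infty$ in probability for each $h>0$, it follows that $\mathbb P(\rho\le T)\to1$. For large $T$, Assumption K then makes the bounded nondecreasing function $\mu$ continuous on $(0,\infty)$.

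Put $J=J(T-\rho)$, $n=n(T-\rho)$ and $c_0=(c\sigma/L)^2$. For $\theta>0$, let $h_\theta$ solve $\theta nh^2\mu(h)=c_0$, and put $\mu_\theta=\mu(h_\theta)$. On $\{h_1>h\}$, the part of $N_T(h)$ after $\rho$ has conditional mean at most $n\mu(h)\le c_0/h^2$ given $\rho$. Hence $h_1\to0$ in probability.

It therefore suffices to argue conditionally on $\rho$, along any sequence of values for which $h_1\to0$ and $h_1\mathbb E[\Theta\mid\rho]\to0$. Then $\bar n=n\mu_1=c_0/h_1^2$ diverges. The transitions before $\rho$ contribute $o_{\mathbb P}(\sqrt{\bar n})$ to all the sums considered. Passing to a subsequence, assume $J/n\xrightarrow{d}\Lambda$.

*Step 3. Deterministic bandwidths.* The functions $h_\theta$ and $\mu_\theta$ are nonincreasing in $\theta$, while $\theta\mu_\theta=c_0/(nh_\theta^2)$ is nondecreasing. Hence
$$1\le\mu_\theta/\mu_{\theta'}\le\theta'/\theta\qquad(\theta\le\theta'). \tag{A.9}$$
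Fix $\theta$. By (A.8), the envelope $\bar g=\sum^\circ w_{h_\theta}(X_{t-1})(1+|e_t|)$ satisfies $n\mathbb E\bar g^r=O(\bar n)=o(\bar n^{r/2})$. This gives Lindeberg's condition. It also shows that the incomplete cycle contributes $o_{\mathbb P}(\sqrt{\bar n})$ to $M_T(h)$, uniformly in $h\le h_\theta$. By Lemma A.3,
$$\Big(\frac{M_T(h_\theta)}{\sqrt{J\bar v(h_\theta)}},\ \frac Jn\Big)\xrightarrow{d}(Z,\Lambda). \tag{A.10}$$
The cycle increments of $N$, $V$ and $Q$ are at most $C\bar g^2$. The Doob and von Bahr–Esseen inequalities with exponent $r/2$ therefore give
$$\frac{N_T(h_\theta)}{J\mu_\theta}\xrightarrow{\mathbb P}1,\qquad\frac{V_T(h_\theta)}{J\bar v(h_\theta)}\xrightarrow{\mathbb P}1,\qquad\frac{Q_T(h_\theta)}{J\bar v(h_\theta)}\xrightarrow{\mathbb P}1. \tag{A.11}$$

*Step 4. Equicontinuity.* Fix $\theta<\theta'$ and let $h,h'$ range over $[h_{\theta'},h_\theta]$. We claim that, for each $\eta>0$,
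$$\lim_{\epsilon\to0}\limsup_{T\to\infty}\ \mathbb P\Big(\sup_{|\mu(h)-\mu(h')|\le\epsilon\mu_1}|M_T(h)-M_T(h')|>\eta\sqrt{\bar n}\Big)=0. \tag{A.12}$$
We use Lemma 19.34 of van der Vaart (1998). Consider a class with $L^2$ norms below $u$, envelope $\bar G$ and $L^2$ bracketing numbers $N_{[\,]}$, and put $\mathcal H=\max(1,\log N_{[\,]})$. The lemma bounds the expected supremum of the empirical process of $k$ i.i.d. observations by a universal constant times
$$\int_0^u\sqrt{\mathcal H(s)}\,ds+\sqrt k\ \mathbb E\Big[\bar G;\ \bar G>u\sqrt{k/\mathcal H(u)}\Big].$$
Let $\zeta(h)=\sum^\circ w_h(X_{t-1})e_t$. For $h'\le h\le h''$,
$$|\zeta(h)-\zeta(h')|\le\sum\nolimits^\circ(w_{h''}-w_{h'})(X_{t-1})|e_t|.$$
Since $(w_{h''}-w_{h'})^2\le w_{h''}^2-w_{h'}^2$, (A.8) bounds the second moment of the right side by $C(\mu(h'')-\mu(h'))$. The differences $(\zeta(h)-\zeta(h'))/\sqrt{\mu_1}$ in (A.12) thus have $L^2$ norms $O(\sqrt\epsilon)$. By continuity of $\mu$, their bracketing numbers are $O(s^{-4})$, uniformly in $T$. For $k\asymp n$ and fixed $\epsilon$, the envelope term is $O(\bar n^{1-r/2})$. Apply the lemma to odd and even cycles separately. Doob's inequality gives uniformity in the number of cycles up to any fixed multiple of $n$. This proves (A.12).

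*Step 5. The random bandwidth.* Take a compact subinterval of $(0,\infty)$ carrying most of the law of $\Lambda$. Cover it by finitely many cells $[\theta_j,\theta_{j+1})$, where $\theta_j=\theta_0(1+\epsilon)^j$ and no $\theta_j$ is an atom of $\Lambda$. By (A.11),
$$h_\theta^2N_T(h_\theta)=c_0\frac J{\theta n}(1+o_{\mathbb P}(1)).$$
So, apart from an event of vanishing probability, $J/n\in[\theta_j,\theta_{j+1})$ implies $h_{\theta_{j+2}}\le\hat h_T\le h_{\theta_{j-1}}$. By (A.9), $\mu$ varies by a factor at most $(1+\epsilon)^3$ over this range. Since $\underline\sigma\le\sigma(\cdot)\le\sigma$, $\bar v$ varies by a factor $1+O(\epsilon)$.

On this cell, monotonicity in $h$ and (A.11) show that both $V_T(\hat h_T)$ and $Q_T(\hat h_T)$ equal $J\bar v(h_{\theta_j})(1+O(\epsilon)+o_{\mathbb P}(1))$. By (A.12), $M_T(\hat h_T)$ can be replaced by $M_T(h_{\theta_j})$ on all cells simultaneously. By (A.10), the resulting statistic is asymptotically standard normal and independent of the event $J/n\in[\theta_j,\theta_{j+1})$. Sum over the cells, let $\epsilon\to0$, and then enlarge the interval. This proves the first assertion of the theorem, and also $Q_T(\hat h_T)/V_T(\hat h_T)\to1$ in probability.

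Since $\sum_t\hat w_t\ge N_T(\hat h_T)\to\infty$, we get $\hat m_T-m(x)\to0$ in probability. By Minkowski's inequality,
$$\big|\hat V_T^{1/2}-Q_T^{1/2}(\hat h_T)\big|\le\big(L\hat h_T+|\hat m_T-m(x)|\big)N_T^{1/2}(\hat h_T)=o_{\mathbb P}\big(V_T^{1/2}(\hat h_T)\big).$$
This is the second assertion.

The interval of Corollary 1 covers $m(x)$ whenever $|M_T(\hat h_T)|\le z\hat V_T^{1/2}$. Its half-length is at most $L\hat h_T+(z+o_{\mathbb P}(1))\sigma N_T^{-1/2}(\hat h_T)$, and $\sigma N_T^{-1/2}(\hat h_T)\le L\hat h_T/c$ by (2.2). □

**A.3.4. Proof of Theorem 4.** (i) When $\hat w_t>0$, we have $\|X_{t-1}-x\|=\hat h_T(1-\hat w_t)$. Hence
$$\pm(\hat m_T-m(x))\le L\hat h_T+\frac{\pm M_T(\hat h_T)-L\hat h_TN_T(\hat h_T)}{\sum_t\hat w_t}.$$
By (2.2), $L\hat h_TN_T(\hat h_T)\ge c\sigma N_T^{1/2}(\hat h_T)\ge cV_T^{1/2}(\hat h_T)$. Theorem 3 concludes.

(ii) Under $\mathbb P^0$, let the $X_t$ be i.i.d. $\mathcal N(0,\sigma^2)$. Let $h_T\asymp T^{-1/3}$ solve $L^2T\,\mathbb E^0(h-|X_0-x|)_+^2=c^2\sigma^2$. Let $\mathbb P^\pm$ be the autoregressions with the same initial law, $\mathcal N(0,\sigma^2)$ errors, and regression functions $m^\pm(y)=\pm L(h_T-|y-x|)_+$. For large $T$ they belong to $\mathcal P_{\mathcal D}$.

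By the law of large numbers and the martingale central limit theorem, the two log-likelihood ratios with respect to $\mathbb P^0$ converge jointly to $\pm cZ-c^2/2$. The law of large numbers also gives $\hat h_T/h_T\to1$ under $\mathbb P^0$. By contiguity the same holds under $\mathbb P^\pm$, so both sequences are admissible. For any estimator,
$$\liminf_{T\to\infty}\big[\mathbb P^+(\tilde m_T\le0)+\mathbb P^-(\tilde m_T>0)\big]\ge\mathbb E\,e^{-c|Z|-c^2/2}=2(1-\Phi(c)).$$
On each of these two events the error has a fixed sign and is at least $Lh_T$ in absolute value, while $R_TLh_T\to1$ in probability. For each $T$, choose the distribution which gives the larger of the two probabilities. □

## APPENDIX B: PROOFS OF THE PROPOSITIONS

**B.1. Proof of Proposition 1.** The lower bound is Jensen's inequality. For the upper bound, split with $l=d$, $\nu'=\nu$, $G$ the sure event and $\chi=w^2\sigma^2(\cdot)$. Since $X_0\sim\nu$, the number $J$ of successful trials completed by time $T$ is a renewal count. Put $n=\mathbb E(J+1)$. Wald's identity and Lemma A.4-(i) give $1+\mathbb EV_T\le Cn$.

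At a free time $t$ a trial starts with probability $\chi(X_t)$, and $1+(e-1)\chi\le e^{2\chi}$. Hence $\mathbb E\,e^{J-2V_T}\le1$. Together with Lemma A.1-(i), this shows that $2\log n\le J\le2V_T+\log n$ outside an event of probability at most $(2+2\log n)/n$. These inequalities imply $V_T\ge J/4$. Therefore
$$\Delta_T\le2\,\mathbb E(J+1)^{-1/2}+\frac{2+2\log n}n\le Cn^{-1/2}.\qquad\square$$

**B.2. Proof of Proposition 2.** For small $p$, put $b=p^{-1/q}$ and $\mu=pb/(1-p)$. Let $X_0$ be uniform on $\mathcal D$, and define the transitions as follows.

- From a point of $\mathcal D$, the next state is $b$ with probability $p$, and is $\mathcal N(-\mu,s^2)$ otherwise. Here $s$ is chosen to give variance one, so $s\to1$ as $p\to0$.
- From $b$, the process stays at $b$ with probability $1-\epsilon$, and otherwise moves to a uniform point of $\mathcal D$.
- From any other point, it moves to a uniform point of $\mathcal D$.

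On $\mathcal D$ we have $m=0$, $\sigma(\cdot)=1$ and a $q$-th moment bounded in $p$. Definition 1-(ii) holds with $d=1$, $\delta=1/4$ and $\nu$ uniform. For $\epsilon>0$ the chain satisfies Doeblin's condition, so it is uniformly ergodic.

First take $\epsilon=0$ and $T=\infty$. Then $V_\infty=N+1$, where $\mathbb P(N=k)=p(1-p)^k$ for $k\ge0$. Given $N$, the sum $M_\infty$ is distributed as $b-N\mu+s\sqrt NZ$. Since $b\sqrt p=p^\alpha$,
$$\mathbb P(M_\infty>0)-\frac12=\mathbb E\Big[\Phi\Big(p^\alpha\,\frac{1-pN/(1-p)}{s\sqrt{pN}}\Big)-\frac12;\ N\ge1\Big]+O(p).$$
As $p\to0$, $pN$ converges to a standard exponential variable. The variables $(pN)^{\pm1/2}\mathbb I(N\ge1)$ have bounded moments of order $3/2$, so they are uniformly integrable. Therefore
$$\mathbb P(M_\infty>0)-\frac12\sim\frac{p^\alpha}{\sqrt{2\pi}}\int_0^\infty\frac{1-u}{\sqrt u}e^{-u}\,du=\frac{p^\alpha}{\sqrt8},\qquad\Delta_\infty\sim\sqrt{\pi p}.$$
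The ratio of the first quantity to $\Delta_\infty^{2\alpha}$ tends to $\pi^{-\alpha}/\sqrt8$, which exceeds $1/6$. For each small $p$, the strict inequality persists when we choose first $T$ large enough and then $\epsilon>0$ small enough. □
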